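# How Much Is the Affine Constraint Worth in Affine Subspace Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-expressive methods cluster data from a union of affine subspaces by writing each point as a combination of the others, with or without the constraint that the coefficients sum to one. On random subspaces, the known guarantees for the two versions differ by one ambient dimension. We ask what the true difference is. Our measure is the *gain*: the factor by which the constraint increases the number of subspaces that can be present before a given point acquires a false connection. For smooth regularizers, the constraint is worth exactly one dimension. For sparse regularizers, the answer depends on one number $m$, computed from a dual vector of the point. If $|m|<1$, the gain converges in high dimension to $2^{1-H((1+m)/2)}$, where $H$ is the binary entropy. If $|m|>1$, it is exponential in the dimension. For sparse subspace clustering, the limiting gain is at most 2 whenever the data lie within radius $r<2\sqrt2$ of their unit-length offsets. The constant $2\sqrt2$ is optimal.

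## 1. Introduction

Many high-dimensional data sets consist of groups that each lie near a low-dimensional subspace. Self-expressive methods recover the groups from the data matrix $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ by solving

$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\ \ C\in\Omega, \tag{1}$$

and applying spectral clustering to $|C|+|C^\top|$. Examples are sparse subspace clustering (SSC) [2], least squares regression (LSR) [3] and the elastic net [4]. A solution is *subspace-preserving* if its nonzero entries join only points of the same subspace.

**Affine subspace clustering.** When the subspaces miss the origin, one may solve instead

$$\min_C f(C)\quad\text{s.t.}\quad X=XC,\ \ \mathbf 1^\top C=\mathbf 1^\top,\ \ C\in\Omega. \tag{2}$$

You, Li, Robinson and Vidal [1] compared the two formulations on $n$ random affine subspaces of dimension $d$. For a large class of regularizers, they proved that (1) is subspace-preserving when $D\ge n(d+1)$, and that (2) is when $D\ge n(d+1)-1$.

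**Is the constraint worth one dimension?** This gap is a gap between sufficient conditions. The experiments in [1] indicate that the conditions are tight for LSR, but also that SSC succeeds far below them. The comparison therefore says nothing about the range in which SSC begins to fail.

> *At the point where the two formulations actually break down, how much does the affine constraint gain?*

**Contributions.** We add random subspaces one at a time and record when each formulation first makes a false connection at a given point. We prove the following.

- The affine constraint never hurts (Proposition 1), and for smooth regularizers it is worth exactly one dimension (Theorem 1).
- For sparse regularizers there are two phases. In one, the constraint multiplies the tolerable number of subspaces by an explicit entropy factor between 1 and 2. In the other, the factor is exponential in $D$ (Theorem 2).
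- For SSC, the second phase cannot occur when the radius of the clusters is below $2\sqrt2$, and it can occur at every larger radius (Theorem 3). For the sampling law in the synthetic experiments of [1], the limiting gain is below 1.022.
- In the second phase, the constraint can reduce the dimension needed for the whole matrix $C$ to be correct from more than $2n$ to $O(\log n)$ (Proposition 3).

All proofs are in Appendix A.

## 2. Background

This section describes the regularizers we consider (Section 2.1) and their optimality conditions (Section 2.2).

### 2.1. Separable regularizers

We take $f(C)=\sum_{i,j}g(c_{ij})$, and $\Omega$ is either the set of all matrices or the set of matrices with zero diagonal. The function $g:\mathbb R\to\mathbb R$ is even, has $g(0)=0$, and is either $|\cdot|$ or strictly convex. Put $\kappa=g'(0^+)$.

- The regularizer is *smooth* if $g$ is differentiable, so that $\kappa=0$. This includes LSR.
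- It is *sparse* if $\kappa>0$, and we then rescale so that $\kappa=1$. This includes the elastic net and SSC, which is $g=|\cdot|$ with zero diagonal. We write A-SSC for SSC with the affine constraint.

Both formulations then split over the columns of $C$.

**Definition 1 (Correctness).** A formulation is *correct at* $x_j$ if column $j$ of every solution is supported on points from the subspace of $x_j$. Points from the other subspaces are called *foreign*.

### 2.2. Dual certificates

Let $x_j$ lie in the affine subspace $\mathcal A_1$, with $0\notin\mathcal A_1$. Let $J$ index the points of $\mathcal A_1$ that column $j$ may use, and assume that they affinely span $\mathcal A_1$. Let $c^*$ solve the *local problem*

$$\min_c\sum_{i\in J}g(c_i)\quad\text{s.t.}\quad\sum_{i\in J}c_ix_i=x_j,\quad\sum_{i\in J}c_i=1 .$$

**Definition 2 (Local duals and extensions).** The set $\Phi$ of *local duals* consists of the affine functions $\varphi$ on $\mathcal A_1$ with $\varphi(x_i)\in\partial g(c_i^*)$ for all $i\in J$. An *extension* is an affine function on $\mathbb R^D$ whose restriction to $\mathcal A_1$ lies in $\Phi$.

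Thus $\Phi$ is the set of Lagrange multipliers of the local problem. It is nonempty, compact, convex and independent of the choice of $c^*$. Since $c^*\neq0$, every $\varphi\in\Phi$ satisfies

$$\max_{i\in J}|\varphi(x_i)|\ge\kappa,\quad\text{strictly if $g$ is strictly convex.}\tag{3}$$

The next lemma is the standard certificate argument [4, 5, 6].

**Lemma 1.** *If some extension $\psi$ satisfies $|\psi|<\kappa$ at all foreign points, then (2) is correct at $x_j$. Conversely, if (2) is correct at $x_j$, then some extension satisfies $|\psi|\le\kappa$ at all foreign points, strictly if $g=|\cdot|$. The same holds for (1) with extensions that satisfy $\psi(0)=0$.*

The affine constraint therefore frees a single dual parameter, $\tau=\psi(0)$.

## 3. The Affine Constraint Under an Arbitrary Subspace Model

We begin with two elementary comparisons that need no randomness.

**Proposition 1.** *Suppose that no subspace contains the origin. If (1) is correct at $x_j$, then (2) has the same optimal $j$-th columns, and so is also correct at $x_j$.*

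In the other direction, formulation (1) can use any foreign point with either sign. For SSC, this is often the only difference.

**Proposition 2.** *Suppose that $\mathcal A_1$ is disjoint from the convex hull of the foreign points and their negatives. Then SSC is correct at $x_j$ if and only if A-SSC is correct at $x_j$ after those negatives are added as further foreign points.*

This suggests measuring the constraint by the number of foreign points rather than by dimension, and expecting a factor of at most two. The next section shows when this expectation is right.

## 4. The Affine Constraint Under a Random Affine Subspace Model

**Definition 3 (Random model).** Fix $d\ge1$ and $k\ge d+2$. A *pattern* is a tuple $(y_1,\dots,y_k)$ in $\mathbb R^d$, generated in one of two ways:

- it is a fixed tuple of distinct points, any $k-1$ of which affinely span $\mathbb R^d$; or
- it is an i.i.d. sample from a fixed compactly supported law that gives no mass to any affine hyperplane.

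Let $r$ be the largest norm in the support of the points. For $\ell=1,2,\dots$, draw independently a pattern, a uniform unit vector $w_\ell\in\mathbb R^D$ and a uniform orthonormal frame $U_\ell\in\mathbb R^{D\times d}$. Cluster $\ell$ consists of the points $w_\ell+U_\ell y_i$ of the subspace $\mathcal A_\ell=w_\ell+\operatorname{range}U_\ell$.

The subspaces have the law in [1, Definition 6]. The synthetic experiments of [1] use patterns sampled from the unit sphere.

From now on we condition on the pattern of cluster 1 and fix a point $x_j$ of that cluster. Removing foreign points preserves correctness, so the following definition is natural.

**Definition 4 (Capacity and gain).** The *capacity* $n_L$ is the supremum of those $n$ for which (1), run on clusters $1,\dots,n$, is correct at $x_j$. The capacity $n_A$ is defined likewise for (2), on the same sequence of clusters. The *gain* is $n_A/n_L\ge1$.

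### 4.1. Smooth regularizers

We first prove the tightness observed numerically in [1], for each individual point.

**Theorem 1.** *For a smooth regularizer and $D>d$, almost surely*

$$n_L=\Big\lfloor \frac{D}{d+1}\Big\rfloor,\qquad n_A=\Big\lfloor \frac{D+1}{d+1}\Big\rfloor .$$

### 4.2. Sparse regularizers

For a unit vector $\omega$, let $F(s)$ be the expected number of points $x$ of one foreign cluster with $\langle\omega,x\rangle>s$. It depends on $D$ but not on $\omega$. Its exponential rate is

$$I(s)=\min\{\iota(\theta)+\iota(\theta'):\theta+r\theta'=s\},\qquad \iota(\theta)=-\tfrac12\log(1-\theta^2),$$

which is smooth, convex and strictly increasing on $(0,1+r)$.

Each affine function $\varphi$ on $\mathcal A_1$ equals $\langle\nu(\varphi),\cdot\rangle$ for a unique $\nu(\varphi)\in\operatorname{span}\mathcal A_1$. For $|\tau|<1$, set

$$\Delta(\tau)=\min_{\varphi\in\Phi}|\nu(\varphi-\tau)|,\qquad p(\tau)=F\Big(\frac{1-\tau}{\Delta(\tau)}\Big)+F\Big(\frac{1+\tau}{\Delta(\tau)}\Big).$$

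Among the extensions with $\psi(0)=\tau$, take the one with the smallest gradient. Then $p(\tau)$ is the expected number of points in a foreign cluster at which $|\psi|>1$.

**Lemma 2.** *For a sparse regularizer, both $n_L\,p(0)/D$ and $n_A\inf_{|\tau|<1}p(\tau)/D$ converge to $1/e$ in probability as $D\to\infty$.*

It remains to optimize over $\tau$. Write a local dual as $\varphi(w_1+U_1y)=a+\langle b,y\rangle$, and put $\|\varphi\|^2=a^2+|b|^2$. In these coordinates $\Phi$ does not depend on $D$, $w_1$ or $U_1$.

**Definition 5 (Bias).** Let $(a,b)$ be the element of $\Phi$ of least norm. The *bias* of $x_j$ is

$$m=\frac{a}{a^2+|b|^2}.$$

We also define

$$s_L=\frac1{\sqrt{a^2+|b|^2}},\qquad s_A=\sup_{\varphi\in\Phi,\ |\tau|<1}\frac{1-|\tau|}{\|\varphi-\tau\|}.$$

By (3) and the Cauchy–Schwarz inequality, $0<s_L\le s_A\le\sqrt{1+r^2}<1+r$. Let $H$ be the binary entropy in bits. Our main result is the following.

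**Theorem 2.** *For a sparse regularizer, $D^{-1}\log n_L\to I(s_L)$ and $D^{-1}\log n_A\to I(s_A)$ as $D\to\infty$. Moreover:*

*(i) If $|m|<1$, then*
$$\frac{n_A}{n_L}\longrightarrow 2^{\,1-H\left(\frac{1+m}{2}\right)}.$$

*(ii) If $|m|>1$, then $s_A>s_L$, and*
$$\frac1D\log\frac{n_A}{n_L}\longrightarrow I(s_A)-I(s_L)>0 .$$

*All limits are in probability.*

In case (i), two exponentially large random variables have a deterministic limiting ratio. That ratio depends on the regularizer, the subspace dimension and the sampling law only through $m$.

The entropy has a heuristic explanation, which the proof does not use. A false representation involves about $D$ foreign points, and the number of choices for them scales as $n^D$. Formulation (1) allows all $2^D$ sign patterns. The affine constraint pins the average sign near $m$, which leaves about $2^{DH((1+m)/2)}$ of them. When $|m|>1$, no sign pattern has the required average.

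For SSC, the phase can be determined from the geometry of the cluster.

**Theorem 3.** *For SSC, the following hold as $D\to\infty$, with limits in probability.*

*(i) If $x_j$ lies in the relative interior of the convex hull of the other points of its cluster, then the gain converges to 2.*

*(ii) If $x_j$ lies outside that hull, then $|m|\le\frac12\big(\sqrt{1+r^2}-1\big)$.*

*(iii) If $r<2\sqrt2$, then at every point the gain converges to a limit in $[1,2]$. For every $r>2\sqrt2$, there is a pattern of radius $r$ with a point whose gain is exponential in $D$.*

### 4.3. Comparison and discussion

The largest $n$ for which all of cluster 1 is treated correctly is the minimum of the $k$ capacities of its points. A ratio of minima is at most the largest of the ratios. So for $r<2\sqrt2$, the bound $2+o(1)$ holds for a whole cluster too. In this sense the affine constraint is worth at most one bit.

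For widely spread clusters it can be worth almost all of the dimensions, even if every column is required to be correct.

**Proposition 3.** *Let $D\ge3$, and let the pattern be the regular pentagon in $\mathbb R^2$ with center $0$ and circumradius $r\ge1$.*

*(i) With probability at least $1-60n^2e^{-D/200}$, A-SSC is correct at every point.*

*(ii) If $D\le2n$, then almost surely, for all sufficiently large $r$, SSC is correct at no point.*

## 5. Examples

All values in this section come from the formulas above, not from simulation.

**Points on the unit sphere.** Under the sampling law of [1], with $d\ge2$, we have $r=1$ and every point is extreme in its cluster. Theorem 3(ii) gives $|m|\le(\sqrt2-1)/2$. The limiting gain is therefore below 1.022, for every $d$ and $k$.

**Points in the unit ball.** An interior point has $s_L=1$ and limiting gain 2. Since $I(1)=\log(4/3)$ when $r=1$, each ambient dimension multiplies its capacity by $4/3$ on average. At this exchange rate, the constraint is worth $\log2/\log(4/3)\approx2.41$ dimensions.

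**The regular pentagon.** A vertex is represented with coefficient $(1+\sqrt5)/4$ on each neighbor and $(1-\sqrt5)/4$ on each of the other two vertices. Take $b$ pointing toward the vertex, with

$$a=\frac1{\sqrt5},\qquad|b|=\frac4{\sqrt5\,r}.\tag{4}$$

The function $a+\langle b,y\rangle$ equals $1$ at the neighbors and $-1$ at the other two vertices. It is thus the unique local dual, and $m=\sqrt5\,r^2/(r^2+16)$.

| Radius $r$ | 1 | 2 | 3 | above $2\sqrt{1+\sqrt5}\approx3.60$ |
|---|---|---|---|---|
| Bias $m$ | 0.132 | 0.447 | 0.805 | above 1 |
| Limiting gain | 1.009 | 1.109 | 1.453 | exponential in $D$ |

**The elastic net.** The radius $2\sqrt2$ is specific to SSC. Take $g(c)=|c|+\beta c^2/2$ with zero diagonal, and the pattern $(r/2,y,r)$ on a line. As $y\uparrow r$, the local dual of the middle point tends to $(1-\beta,\,2\beta/r)$. Its bias exceeds 1 when $0<\beta<r^2/(r^2+4)$. So for elastic nets, exponential gains occur at every radius.

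## 6. Conclusion

The affine constraint is worth one dimension for smooth regularizers. For sparse ones, away from the boundary $|m|=1$, it is worth either less than one bit of capacity or exponentially much, and the bias decides which.

These results concern exact subspace preservation for noiseless, unnormalized data, with $d$ and $k$ fixed. The sharp laws apply to a given point or cluster. We have not determined the sharp gain when all $N$ columns must be correct at once, nor the effect on clustering accuracy.

## Appendices

Appendix A contains the proofs, and Appendix B compares the results with earlier work.

## A. Proofs

Constants $c,C>0$ do not depend on $D$ and may change from line to line. They may depend on the model and on auxiliary parameters already fixed.

### A.1. Technical lemmas

We use Gordon's comparison theorem [8] in the form given in [9, Theorem II.1 and Eq. (21)].

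**Lemma 3 ([8, 9]).** *Let $\mathcal X,\mathcal Y$ be nonempty compact sets and let $\Theta$ be linear. Let the matrix $G$ and the vectors $\gamma,h$ have independent standard Gaussian entries. Put*

$$M=\min_{\xi\in\mathcal X}\max_{\mu\in\mathcal Y}\ \mu^\top G\xi+\Theta(\mu),\qquad M'=\min_{\xi\in\mathcal X}\max_{\mu\in\mathcal Y}\ |\xi|\langle\gamma,\mu\rangle+|\mu|\langle h,\xi\rangle+\Theta(\mu).$$

*Then $\Pr(M<u)\le2\Pr(M'\le u)$ for all real $u$. If both sets are convex, then also $\Pr(M>u)\le2\Pr(M'\ge u)$.*

In the next two lemmas, fix $s_*\in(0,1+r)$ and put $\lambda=I'(s_*)>0$.

**Lemma 4.** *(a) If $s_D\to s_*$, then $-D^{-1}\log F(s_D)\to I(s_*)$.*

*(b) For each $\varepsilon\in(0,1)$ there are $\eta,c>0$ such that, for large $D$ and all $s'\ge s\ge s_*-\eta$,*

$$e^{-(1+\varepsilon)\lambda D(s'-s)}F(s)-E\ \le\ F(s')\ \le\ e^{-(1-\varepsilon)\lambda D(s'-s)}F(s)+E,$$

*where $E=e^{-D(I(s_*)+c)}$. In particular, if $s_D\to s_*$ and $v_D\to v$, then*

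$$F\big(s_D+v_D/(\lambda D)\big)\big/F(s_D)\to e^{-v}.\tag{5}$$

*Proof.* Let $\theta,\theta'$ be independent, each with density proportional to $(1-\theta^2)^{(D-3)/2}$ on $[-1,1]$. Put $F_\rho(s)=\Pr(\theta+\rho\theta'>s)$, so that $F=\sum_i\mathbb E F_{|y_i|}$.

Define $I_\rho$ as $I$, with $\rho$ in place of $r$. For $0<s<1+\rho$, it is jointly continuous in $(\rho,s)$ and strictly decreasing in $\rho$. Laplace's method gives $-D^{-1}\log F_{\rho_D}(s)\to I_\rho(s)$ whenever $\rho_D\to\rho>0$. For $\rho\le\rho'$ we also have

$$F_\rho(s)\le\Pr(\theta+\rho'|\theta'|>s)\le2F_{\rho'}(s).$$

Radii arbitrarily close to $r$ have positive probability, so (a) follows.

By Prékopa's theorem [13], $-\log F_\rho$ is convex for $D\ge3$. If convex functions converge pointwise to a differentiable function, their derivatives converge locally uniformly. Apply this along arbitrary sequences $\rho_D\to r$. It yields a small $\eta_1>0$ such that, for large $D$,

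$$(1-\varepsilon)\lambda D\le-(\log F_\rho)'(s)\le(1+\varepsilon)\lambda D\qquad(r-\eta_1\le\rho\le r,\ \ |s-s_*|\le\eta_1).$$

Choose $\eta\le\eta_1$ with $I_{r-\eta_1}(s_*-\eta)>I(s_*)$. For small $c$, the radii below $r-\eta_1$ contribute at most $E/2$ to $F(s_*-\eta)$, and also $F(s_*+\eta)\le E/2$. Integrating the last display proves (b), with error $E/2$, when $s'\le s_*+\eta$. The remaining cases follow from monotonicity and $F(s_*+\eta)\le E/2$. ∎

Fix a linear subspace $\mathcal S$ of dimension $d+1$, and draw $n$ independent foreign clusters. A *slab* is a triple $(\omega,s_+,s_-)$, with $\omega\in\mathcal S$ a unit vector and $s_\pm\in(0,\infty]$. Its *load* is $n(F(s_+)+F(s_-))$. It is *feasible* if some $\xi\in\mathcal S^\perp$ satisfies

$$-s_-\le\langle\omega+\xi,x\rangle\le s_+\quad\text{for all foreign }x,\tag{6}$$

and *strictly feasible* if the inequalities can be made strict.

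**Lemma 5.** *Suppose that $D^{-1}\log n\to I(s_*)$.*

*(a) If $\alpha<1/e$, a deterministic slab of load at most $\alpha D$ is strictly feasible with probability tending to 1.*

*(b) If $\alpha>1/e$, then with probability tending to 1 no slab of load at least $\alpha D$ is feasible.*

*Proof.* **Step 1: Reduction.** It suffices to consider deterministic slabs of load $(\alpha+o(1))D$, with $\alpha>0$, and to prove two claims. If $\alpha<1/e$, they are strictly feasible with probability tending to 1. If $\alpha>1/e$, they are feasible with probability at most $e^{-cD}$. By Lemma 4(a), such slabs have $\min(s_+,s_-)\to s_*$.

Indeed, for (a), narrow the slab until its load is $\alpha D$. For (b), widen a feasible slab until its load is $\alpha D$, and replace any $s_\pm\ge1+r$ by $\infty$. Then move $\omega$ to a $D^{-2}$-net of the unit sphere of $\mathcal S$, and round $s_\pm+(1+r)D^{-2}$ up to a multiple of $D^{-2}$. Since $|x|\le1+r$, the new slab is feasible. It belongs to a deterministic family of polynomial size, whose loads are uniformly $(\alpha+o(1))D$ by Lemma 4(b). A union bound gives (b).

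**Step 2: Critical points.** For a foreign point $x$, put

$$\sigma(x)=\operatorname{sign}\langle\omega,x\rangle,\qquad v(x)=\lambda D\big(|\langle\omega,x\rangle|-s_{\sigma(x)}\big)\le CD .$$

Call $x$ *critical* if $v(x)>-\lambda D^{2/3}$. For $v\ge-\lambda D^{2/3}$, the expected number of points with $v(x)>v$ is $T(v)=n\sum_\pm F(s_\pm+v/(\lambda D))$. Lemma 4(b) gives

$$T(v)/D\to\alpha e^{-v},\qquad T(v)\le CD\max(e^{-2v},e^{-v/2})+e^{-cD}.\tag{7}$$

In particular, the expected number of critical points is $e^{o(D)}$.

Let $P$ be the orthogonal projection onto $\mathcal S^\perp$. Let $(\theta_*,\theta_*')$ be the unique minimizer defining $I(s_*)$. Both of its entries are positive. Put

$$q^2=1-\theta_*^2+r^2(1-\theta_*'^2).$$

Call a cluster *$\delta$-regular* if its critical points all have the same sign, lie within distance $\delta$ of one another, and satisfy $\big||Px|-q\big|\le\delta$. We claim that for each $\delta>0$,

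$$\mathbb E\,\#\{\text{clusters that are not $\delta$-regular}\}\le e^{-cD}.\tag{8}$$

To prove this, put $\theta=\langle\omega,w\rangle$ and $\zeta=U^\top\omega$. They are independent of the pattern, and their joint density is at most

$$D^C\exp\{-(D-d-2)(\iota(\theta)+\iota(|\zeta|))\}.$$

Subject to $\theta+\langle\zeta,y\rangle\ge s_*$ and $|y|\le r$, the minimum of $\iota(\theta)+\iota(|\zeta|)$ is $I(s_*)$. It is attained only when $|y|=r$ and $(\theta,\zeta)=(\theta_*,\theta'_*y/r)$.

Fix $\delta'>0$. By compactness, outside an event of probability $e^{-D(I(s_*)+c)}$, each critical point $x=w+Uy$ of the cluster satisfies

$$|y|\ge r-\delta',\qquad\big|\sigma(x)(\theta,\zeta)-(\theta_*,\theta'_*y/r)\big|\le\delta' .$$

For small $\delta'$, this gives the first two properties of regularity.

For the third, condition on $y$, $\theta$ and $\langle\zeta,y\rangle$, which determine whether $x$ is critical. The components of $w$ and $Uy$ in $\omega^\perp$ then have independent uniform directions. Except with conditional probability $e^{-cD}$, the inner product of these directions and their projections onto $\mathcal S$ have size at most $\delta'$. In that case $|Px|^2=q^2+O(\delta')$. Summing over the clusters and their critical points proves (8).

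**Step 3: Leaders.** Call a cluster *active* if it has a critical point. Its *leader* is the point with the largest $v(x)$, with ties broken by index. Write $v_\ell$ for this value, and $\widetilde T(v)$ for the expected number of active clusters with $v_\ell>v$.

Given $y_i$, the probability that another point of its pattern lies within distance $\delta$ is at most some $\pi(\delta)$, with $\pi(\delta)\to0$ as $\delta\to0$. This is clear for a fixed pattern. For an i.i.d. pattern it holds because the law is atomless and compactly supported. By (8), for fixed $v$,

$$(1-\pi(\delta))T(v)-ke^{-cD}\le\widetilde T(v)\le T(v).$$

So $\widetilde T$ also satisfies (7). Consequently,

$$\frac1D\,\mathbb E\sum_{\ell\text{ active}}\Psi(v_\ell)\to\alpha\int\Psi(v)e^{-v}\,dv\tag{9}$$

for every bounded, piecewise continuous $\Psi$ of compact support.

The limit (9) also holds if $\Psi$ is locally Lipschitz, $\Psi(-\infty)=0$, and $\Psi'$ has at most polynomial growth at $+\infty$ and superexponential decay at $-\infty$. To see this, write the expectation as $\int\Psi'\widetilde T$ and use dominated convergence. The term $e^{-cD}$ in (7) is negligible because $v_\ell\le CD$.

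**Step 4: Gaussian form.** Let $\mathcal F$ be generated by all the numbers $\langle\omega,x\rangle$. For an active cluster with leader $x$, apply Gram–Schmidt to the columns of $[\sigma(x)Px,\ PU]$. This gives a $(d+1)$-frame $Q_\ell$ in $\mathcal S^\perp$.

Orthogonal maps that fix $\mathcal S$ pointwise, applied separately to each cluster, preserve both the law of the data and the numbers $\langle\omega,x\rangle$. Hence, given $\mathcal F$, the frames $Q_\ell$ are independent and uniform.

Let the $R_\ell$ be independent copies of the triangular QR factor of a standard Gaussian $(D-d-1)\times(d+1)$ matrix. Given $\mathcal F$, the matrices

$$[z_\ell,\ Z_\ell]=Q_\ell R_\ell,$$

with first columns $z_\ell$, are then independent standard Gaussian matrices on $\mathcal S^\perp$. Each $R_\ell/\sqrt D$ is within $\delta$ of the identity except with probability $e^{-cD}$. By Step 2, outside an event of probability $e^{-cD}$, this holds for all active clusters and all clusters are $\delta$-regular. We work outside that event.

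Fix $\varepsilon\in(0,\frac12)$. If $x$ is a critical point of cluster $\ell$, then $\sigma(x)Px$ lies in the range of $Q_\ell$, and its coordinates are within $2\delta$ of $(q,0,\dots,0)$. For $\delta$ small enough, this gives

$$\sigma(x)Px=\frac{q}{\rho_x\sqrt D}\,(z_\ell+Z_\ell u_x),\qquad|\rho_x-1|\le\varepsilon,\quad|u_x|\le\varepsilon .$$

For the leader, $u_x=0$, because $R_\ell$ is upper triangular. With $\xi=\xi'/(\lambda q\sqrt D)$, the inequality of (6) on the side $\sigma(x)$ becomes

$$\langle z_\ell+Z_\ell u_x,\ \xi'\rangle+\rho_x\,v(x)\le0.\tag{10}$$

In the last two steps we apply Lemma 3 conditionally on $\mathcal F$ and then average. The exceptional event above adds $e^{-cD}$ to the resulting bounds. Sums run over active clusters, and $|h|^2/D\to1$ with exponential concentration.

**Step 5: The case $\alpha<1/e$.** If no cluster is active, take $\xi=0$. Otherwise put $v_\ell^+=v_\ell+\varepsilon|v_\ell|+\varepsilon$. Let $G$ be the matrix obtained by stacking the $[z_\ell,Z_\ell]^\top$, let $\mathcal X$ be the ball of radius $\sqrt2$, and let

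$$\mathcal Y=\Big\{(\mu_\ell,\mu'_\ell)_\ell:\ \mu_\ell\ge0,\ \sum_\ell\mu_\ell=1,\ |\mu'_\ell|\le\varepsilon\mu_\ell\Big\},\qquad\Theta=\sum_\ell\mu_\ell v_\ell^+ ,$$

where $\mu'_\ell\in\mathbb R^d$. Both sets are convex.

If $M\le0$, some $\xi'\in\mathcal X$ satisfies $\langle z_\ell,\xi'\rangle+\varepsilon|Z_\ell^\top\xi'|+v_\ell^+\le0$ for all $\ell$. Then (10) holds strictly at every critical point. Also $|\langle\xi,x\rangle|=O(D^{-1/2})$ for every $x$, while all other inequalities in (6) have slack at least $D^{-1/3}$ at $\xi=0$. So the slab is strictly feasible.

Evaluating the objective of $M'$ at $-\sqrt2\,h/|h|$ and using Cauchy–Schwarz shows that $M'<0$ whenever

$$W:=\sum_\ell\big(\sqrt2\,\gamma_\ell+\sqrt2\,\varepsilon|\gamma'_\ell|+v_\ell^+\big)_+^2<2|h|^2 .$$

For a standard normal $\gamma$, the substitution $u=\beta\gamma+v$ gives

$$\mathbb E\int(\beta\gamma+v)_+\cdot\big(\beta\gamma+v,\ \gamma,\ v\big)\,e^{-v}dv=e^{\beta^2/2}\big(2,\ \beta,\ 2-\beta^2\big).\tag{11}$$

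By (9), $\mathbb EW/D$ converges. By (11), its limit tends to $2e\alpha<2$ as $\varepsilon\to0$. Independence of the clusters and (9), applied to fourth powers, give $\operatorname{Var}W=O(D)$. So for small $\varepsilon$ we have $\Pr(M'\ge0)\to0$, and hence $\Pr(M>0)\to0$.

**Step 6: The case $\alpha>1/e$.** Put $v_\ell^-=v_\ell-\varepsilon|v_\ell|$. If the slab is feasible, then (10) at the leaders gives a solution of

$$\langle z_\ell,\xi'\rangle+v_\ell^-\le0\quad\text{for all }\ell.\tag{12}$$

Let $G$ have rows $z_\ell^\top$, let $\mathcal X$ be the ball of radius $B$, let $\mathcal Y=\{\mu\ge0:|\mu|\le1\}$, and let $\Theta=\sum\mu_\ell v_\ell^-$. If (12) has a solution in $\mathcal X$, then $M=0$.

Choose $\beta\in(0,\sqrt2)$ with $\alpha\beta^2e^{\beta^2/2}>2$, which is possible because $\alpha e>1$. Define

$$\hat\mu_\ell=(\beta\gamma_\ell+v_\ell)_+\mathbf 1\{|\gamma_\ell|\le K,\ |v_\ell|\le K\},$$

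$$W_1=\sum\hat\mu_\ell^2,\qquad W_2=\sum\gamma_\ell\hat\mu_\ell,\qquad W_3=\sum v_\ell^-\hat\mu_\ell .$$

By (9), $\mathbb E(W_1,W_2,W_3)/D$ converges. Its limit tends to $\alpha$ times the vector (11) as $K\to\infty$ and $\varepsilon\to0$. Each $W_i$ is a sum of independent bounded terms, one per cluster, with total variance $O(D)$. So for large $K$ and small $\varepsilon$, Bernstein's inequality gives

$$W_2\ge|h|\sqrt{W_1},\qquad W_3>\sqrt{W_1}>0$$

except with probability $e^{-cD}$. On this event, the choice $\mu=\hat\mu/\sqrt{W_1}$ shows that $M'>1$. Hence $\Pr(M<1)\le2e^{-cD}$, uniformly in $B$. Letting $B\to\infty$ completes the proof. ∎

### A.2. Proof of Lemma 1

Let $\psi$ be an extension, with $\psi(0)=0$ in the case of (1). Every feasible column $c$ satisfies $\sum_ic_i\psi(x_i)=\psi(x_j)$, and so does $c^*$. The subgradient inequality and the bound $g(c_i)\ge\kappa|c_i|$ give

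$$\sum_ig(c_i)\ \ge\ \sum_{i\in J}g(c_i^*)+\sum_{i\text{ foreign}}\big(\kappa|c_i|-\psi(x_i)c_i\big).$$

This proves the first assertion.

Conversely, an optimal column exists because $g$ is coercive. By correctness it is supported on $J$. Its entries sum to 1, even for (1), because some linear function equals 1 on $\mathcal A_1$. It therefore solves the local problem. The KKT multiplier of the full problem is then an extension whose values at foreign points lie in $\partial g(0)=[-\kappa,\kappa]$. It is linear in the case of (1).

If $g=|\cdot|$, write $c=c^+-c^-$ to obtain a linear program. The foreign variables vanish in every solution. Strict complementarity [12] gives a dual solution in which their constraints are slack. ∎

### A.3. Proof of Propositions 1 and 2

If (1) is correct at $x_j$, its optimal columns sum to 1, as shown above. They are thus feasible for (2), whose feasible set is contained in that of (1). This proves Proposition 1.

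For Proposition 2, Lemma 1 shows that correctness is equivalent to the existence of an extension with $|\psi|<1$ at all foreign points. A linear extension with this property also has it at their negatives.

Conversely, let $\psi=\langle\nu,\cdot\rangle+\tau$ be an extension with $|\psi(\pm x)|<1$, that is, $|\langle\nu,x\rangle|+|\tau|<1$, at every foreign $x$. Strictly separate $\mathcal A_1$ from the symmetric convex hull. This gives a linear function $\chi$ that equals 1 on $\mathcal A_1$ and satisfies $|\chi|<1$ on the hull. Then $\langle\nu,\cdot\rangle+\tau\chi$ is a linear extension of absolute value below 1 at every foreign point. ∎

### A.4. Proof of Theorem 1

Our regularizers satisfy the enforced block diagonal conditions used in [1]. The lower bounds on the capacities are therefore the result quoted in Section 1, [1, Theorem 4].

Now let $n$ exceed the claimed capacity. Let $V$ be the space of functions that vanish on all foreign points, taken linear for (1) and affine for (2). Almost surely, the foreign points have a span of dimension $\min\{D,(n-1)(d+1)\}$ and an affine hull of dimension $\min\{D,(n-1)(d+1)-1\}$. In both cases $\dim V\le d$.

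Since $g$ is differentiable, $\Phi$ is a single pair $(a,b)$, which is nonzero by (3). By Lemma 1, correctness requires some $\psi\in V$ with $U_1^\top\nabla\psi=b$ and $\psi(w_1)=a$.

The space $V$ contains no nonzero constant, and $U_1$ is independent of $V$. So the map $\psi\mapsto U_1^\top\nabla\psi$ is almost surely injective on $V$. The first equation thus leaves at most one candidate $\psi$, which is independent of $w_1$. If $\psi=0$, then $b=0$ and $a\ne0$, so the second equation fails. Otherwise $\psi$ is nonconstant, and $\psi(w_1)=a$ has probability zero. ∎

### A.5. Proof of Lemma 2

Let $t=U_1^\top w_1$. For $\varphi=(a,b)$, direct substitution gives

$$\nu(\varphi)=U_1b+\frac{a-\langle b,t\rangle}{1-|t|^2}(w_1-U_1t),\qquad\|\varphi\|_t^2:=|\nu(\varphi)|^2=|b|^2+\frac{(a-\langle b,t\rangle)^2}{1-|t|^2}.$$

We have $\mathbb E|t|^2=d/D$, and the foreign clusters are independent of cluster 1. It therefore suffices, here and in A.6 and A.7, to treat deterministic $(w_1,U_1)$ with $t\to0$. Then $\|\varphi\|_t/\|\varphi\|\to1$ uniformly over $\varphi\neq0$.

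Put $\mathcal S=\operatorname{span}\mathcal A_1$. The extensions with $\psi(0)=\tau\in(-1,1)$ are the functions

$$\psi(x)=\tau+\|\varphi-\tau\|_t\,\langle\omega+\xi,x\rangle,\qquad\varphi\in\Phi,\quad\xi\in\mathcal S^\perp,\quad\omega=\frac{\nu(\varphi-\tau)}{\|\varphi-\tau\|_t}.$$

For these, the condition $|\psi|\le1$ at all foreign points is (6), with $s_\pm=(1\mp\tau)/\|\varphi-\tau\|_t$.

For (1), let $\mathcal T=\{0\}$ and $s_*=s_L$. For (2), let $\mathcal T=(-1,1)$ and $s_*=s_A$. Put

$$p_*=\inf_{\mathcal T}p,\qquad s_D=\sup_{\tau\in\mathcal T}\frac{1-|\tau|}{\Delta(\tau)}.$$

Then $s_D\to s_*$ and $F(s_D)\le p_*\le2F(s_D)$. By Lemma 4(a),

$$-D^{-1}\log p_*\to I(s_*).\tag{13}$$

Take $\lceil\alpha D/p_*\rceil$ foreign clusters, so that Lemma 5 applies.

Suppose $\alpha<1/e$. Choose $\tau\in\mathcal T$ with $p(\tau)\le(1+1/D)p_*$, and choose $\varphi$ attaining $\Delta(\tau)$. The corresponding slab has load $(\alpha+o(1))D$. By Lemmas 5(a) and 1, the formulation is correct with probability tending to 1.

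Suppose $\alpha>1/e$. For $n$ i.i.d. symmetric points in general position, Wendel's theorem [11] states that their convex hull misses the origin with probability $2^{1-n}\sum_{i<D}\binom{n-1}{i}$. Apply it to one point from each foreign cluster. With probability tending to 1, the origin is then interior to the hull of the foreign points.

If the formulation is correct, Lemma 1 gives an extension with $|\psi|\le1$ on this hull. It is nonconstant, by (3) and the strictness clause of Lemma 1. Hence $\tau=\psi(0)$ lies in $\mathcal T$. The corresponding slab is feasible, and its load is at least $\alpha D$ because $\|\varphi-\tau\|_t\ge\Delta(\tau)$. By Lemma 5(b), this has probability tending to 0.

Monotonicity of correctness in $n$ completes the proof. ∎

### A.6. Proof of Theorem 2

The exponential rates follow from Lemma 2 and (13). Lemma 2 also shows that the gain is $(1+o(1))\,p(0)/\inf p$ in probability.

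Let $\varphi_t$ be the element of $\Phi$ of least $\|\cdot\|_t$-norm, and put $m_t=\langle\varphi_t,1\rangle_t/\|\varphi_t\|_t^2$. By compactness and uniqueness of the minimizer, $\varphi_t\to(a,b)$ and $m_t\to m$. We claim that

$$1-m_t\tau\ \le\ \frac{\Delta(\tau)}{\Delta(0)}\ \le\ 1-m_t\tau+C\tau^2 .\tag{14}$$

The upper bound follows by expanding $\|\varphi_t-\tau\|_t$. For the lower bound, convexity of $\Phi$ gives $\langle\varphi,\varphi_t\rangle_t\ge\|\varphi_t\|_t^2$ for all $\varphi\in\Phi$. Now apply Cauchy–Schwarz to $\langle\varphi-\tau,\varphi_t\rangle_t$.

If $|m|>1$, use (14) at $t=0$, with a small $\tau$ of the same sign as $m$. It gives

$$s_A\ge s_L\,\frac{1-|\tau|}{1-|m||\tau|+C\tau^2}>s_L ,$$

which proves (ii).

For any $m$, put $\lambda=I'(s_L)$ and $\tau_u=u/(\lambda s_LD)$. By (14), uniformly for bounded $u$,

$$\frac{1\mp\tau_u}{\Delta(\tau_u)}=\frac1{\Delta(0)}+\frac{(m\mp1)u+o(1)}{\lambda D}.$$

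So by (5), again uniformly for bounded $u$,

$$\frac{p(\tau_u)}{p(0)}\to\frac{e^{(1-m)u}+e^{-(1+m)u}}2=e^{-mu}\cosh u .\tag{15}$$

Now let $|m|<1$. For large $D$, the function $(1-\tau)/(1-m_t\tau)$ is decreasing on $[0,1)$. By (14) and (5), for each fixed $K>0$,

$$\inf_{\tau_K\le\tau<1}\frac{p(\tau)}{p(0)}\ \ge\ \frac1{p(0)}F\Big(\frac{1-\tau_K}{\Delta(0)(1-m_t\tau_K)}\Big)\to\tfrac12e^{(1-m)K}.$$

In the same way, the range $\tau\le-\tau_K$ has the limiting lower bound $\frac12e^{(1+m)K}$. Both bounds exceed 1 for large $K$. Hence

$$\frac{\inf p}{p(0)}\to\min_u\,e^{-mu}\cosh u .$$

The minimum is attained at $\tanh u=m$. Its negative logarithm is

$$\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=\Big(1-H\big(\tfrac{1+m}2\big)\Big)\log2 .$$

This proves (i). ∎

### A.7. Proof of Theorem 3

For SSC, a function $\varphi$ lies in $\Phi$ exactly when $|\varphi(x_i)|\le1$ on $J$ and $\varphi(x_i)=\operatorname{sign}c_i^*$ on the support of $c^*$. Some $c_i^*$ is positive, so every local dual takes the value 1 on $J$. Let $\varphi_0=(a,b)$ be the local dual of least norm. There are two cases.

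*Case 1: $\varphi_0$ does not take the value $-1$ on $J$.* Then $c^*\ge0$, and $\varphi_t$ also avoids $-1$ on $J$ for small $t$. So $\varphi_t+\varepsilon(\varphi_t-1)\in\Phi$ for all small $\varepsilon$ of either sign. Minimality of $\varphi_t$ gives $\langle\varphi_t,\varphi_t-1\rangle_t=0$, that is, $m_t=1$.

By (14), $(1-\tau)/\Delta(\tau)\le1/\Delta(0)$, so $p(\tau)\ge p(0)/2$ for all $\tau$. Letting $u\to\infty$ in (15) gives the matching upper bound on $\inf p$. The gain therefore converges to 2.

*Case 2: $\varphi_0$ takes both values $\pm1$ on $J$.* The pattern lies in the ball of radius $r$, so $r|b|\ge1+|a|$. By the arithmetic–geometric mean inequality,

$$|m|\le\frac{r^2|a|}{(1+r^2)a^2+2|a|+1}\le\frac{r^2}{2\sqrt{1+r^2}+2}=\frac{\sqrt{1+r^2}-1}2 .$$

An interior point has an optimal representation with all coefficients positive. Then $\Phi=\{1\}$, and Case 1 gives (i). A point outside the hull needs a negative coefficient, and Case 2 gives (ii).

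If $r<2\sqrt2$, the bound in Case 2 is below 1. Theorem 2(i) and Case 1 then give the first part of (iii).

For the second part, take $d=1$ and the pattern $(-r,\,r/2,\,r)$. The last point has coefficients $(-1/3,\,4/3)$. Its local dual satisfies $\varphi(-r)=-1$ and $\varphi(r/2)=1$, so $(a,b)=(1/3,\,4/(3r))$. Thus $m=3r^2/(r^2+16)$, which exceeds 1 exactly when $r>2\sqrt2$. Theorem 2(ii) applies. ∎

### A.8. Proof of Proposition 3

Consider a point of cluster 1, with the local dual (4). The other clusters are treated in the same way.

(i) Use the extension $\psi(x)=a+|b|\langle\omega,x-w_1\rangle$, where $\omega=U_1b/|b|$. Suppose that $\omega$ has inner product at most $1/10$ in absolute value with every $w_\ell$, and with every $U_\ell y_i/r$ for $\ell\ne1$. Then at every foreign point,

$$|\psi|\le\frac1{\sqrt5}+\frac4{\sqrt5\,r}\cdot\frac{2+r}{10}\le\frac{2.2}{\sqrt5}<1 .$$

Each of these inner products is between independent uniform unit vectors. It exceeds $1/10$ in absolute value with probability at most $2e^{-D/200}$. Over all $5n$ points there are at most $30n^2$ such inner products. A union bound and Lemma 1 give (i).

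(ii) If SSC is correct at the point, Lemma 1 gives a vector $\nu$ with

$$\langle\nu,w_1\rangle=1/\sqrt5,\qquad U_1^\top\nu=b,\qquad|\langle\nu,x\rangle|\le1\ \text{ for all foreign }x.$$

The pentagon contains the disc of radius $r/2$, so $|U_\ell^\top\nu|\le2/r$ for $\ell\ne1$. The same bound holds for $\ell=1$ by (4). When $D\le2n$, the matrix $[U_1,\dots,U_n]$ almost surely has rank $D$, and it does not depend on $r$. Hence $|\nu|=O(1/r)$. For large $r$, this contradicts $\langle\nu,w_1\rangle=1/\sqrt5$. ∎

## B. Comparison with Existing Results

### B.1. Comparison with results for subspace clustering

The random subspaces and the idea of comparing (1) with (2) come from [1]. That paper gives sufficient conditions, which cover $O(D)$ subspaces, and it suggests that tighter bounds may exist for SSC.

Li, You and Vidal [5] give deterministic conditions for A-SSC, including an exact one for interior points. The distinction between interior and extreme points in Theorem 3 is theirs. They do not analyze a random model.

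Soltanolkotabi and Candès [6] introduced the minimum-norm dual point on which Definition 5 is based. For random linear subspaces with unit-norm data and fixed sampling density, they prove that $D$ of order $d\log N$ suffices. Their result allows $d$ to grow, and it covers all columns at once.

None of these results determines the gain. Even thresholds for $D$ that are sharp to first order would not detect Theorem 2(i), since there the two capacities have the same exponential rate. To our knowledge, the entropy formula, the transition at $|m|=1$ and the critical radius $2\sqrt2$ are new.

### B.2. Comparison with results for random polytopes

Donoho and Tanner [7] found that, under strong dimension reduction, randomly projected simplices and cross-polytopes have the same first-order thresholds. Their formulas for the strong thresholds differ by a factor of 2 inside a logarithm. This is the closest precedent for the factor 2 at interior points. That factor does not affect their asymptotic equivalences, whereas here it is the limit of a ratio of capacities.

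Lemma 5 is a tool of a familiar kind. For i.i.d. points, Hayakawa, Lyons and Oberhauser [10] show that the sample size needed to capture a given point in the convex hull, multiplied by the Tukey depth of that point, lies between $1/2$ and $3D+1$. Our application needs a version for dependent clusters and two-sided slabs that is accurate to a factor $1+o(1)$. Its proof follows the Gaussian comparison method of Gordon [8], in the convex form due to Stojnic and to Thrampoulidis, Oymak and Hassibi [9]. We claim no novelty for the constant $1/e$, which cancels in the gain.

## References

[1] C. You, C.-G. Li, D. P. Robinson and R. Vidal. Is an affine constraint needed for affine subspace clustering? *ICCV*, 2019. arXiv:2005.03888.

[2] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11):2765–2781, 2013.

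[3] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang and S. Yan. Robust and efficient subspace segmentation via least squares regression. *ECCV*, 2012.

[4] C. You, C.-G. Li, D. P. Robinson and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016.

[5] C.-G. Li, C. You and R. Vidal. On geometric analysis of affine sparse subspace clustering. *IEEE J. Sel. Topics Signal Process.*, 12(6):1520–1533, 2018.

[6] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40(4):2195–2238, 2012.

[7] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22(1):1–53, 2009.

[8] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

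[9] C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[10] S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

[11] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11:109–111, 1962.

[12] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.
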